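# Sub-Nyquist Sampling of Band-Limited Densities from Point Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretized Approximate Ancestral Sampling (DAAS) [1] draws from a non-negative trigonometric polynomial of degree $N$ after evaluating it on at least $2N$ points. We determine how far this count can be lowered by randomized, adaptive samplers that access the density only through exact point evaluations. For $S$ independent samples with joint total variation error $\epsilon$, where $N^{-S}\le\epsilon\le1/4$, the optimal fixed budget has order
$$N\min\left\{1,\frac{\sqrt{\ln(S/\epsilon)}}{\ln(e+N/S)}\right\}.$$
For exact samples, the optimal expected number of evaluations has order $N\sqrt{\ln(2S)}/\ln N$ if $S\le N^{1/2-\delta}$ for a fixed $\delta>0$, and order $N$ if $S\ge\sqrt N\ln^8N$. In particular, one exact sample costs $\Theta(N/\ln N)$ evaluations on average. The lower bounds come from a construction of tall peaks that escape detection even when evaluations have infinite precision.

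## I. Introduction

The Fourier Basis Density Model (FBM) [2] represents a density on the circle by a Fourier series with $N$ frequency terms. De la Fuente, Singh and Ballé [1] sample from it by evaluating it on a grid, drawing a grid point, and adding noise. They compare this method, DAAS, with rejection and Langevin sampling by counting model evaluations [1, Table I].

Their grid is at least as fine as the Nyquist grid. This is a natural choice, since $2N+1$ values determine the density and thus suffice for any number of exact samples. A sampler, however, need not reconstruct the density. We ask how many evaluations it needs.

The obstacle is a narrow peak. A density of degree $N$ can place much of its mass on an arc of length about $1/N$, which suggests that order $N$ evaluations are needed to find that arc. But band-limitedness makes such a peak conspicuous on a set of length about $(\ln N)/N$. We show that a randomly jittered grid with $Ck$ points per such length, for a suitable constant $C$, misses the peak with probability at most $e^{-2k^2}$. We then show that no adaptive strategy improves on this quadratic exponent.

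The resulting bounds match up to constant factors for approximate sampling with $N^{-S}\le\epsilon\le1/4$. For the expected cost of exact sampling, they match outside a window $S=N^{1/2+o(1)}$, across which the cost rises from $o(N)$ to $\Theta(N)$. We count evaluations only, not arithmetic. The lower bounds do not apply to methods that read the coefficients or the cumulative distribution function.

Section II discusses earlier work, and Section III defines the model. Section IV gives the samplers, the hard densities and the theorems, and Section V compares the regimes. Proofs are in the appendices.

## II. Related work

**Sampling from the FBM.** The bound proved in [1] gives error $O(N^3/K^2)$ per sample on a grid of size $K$. Rejection sampling under a flat envelope uses $N+1$ evaluations per sample on average. A uniformly rotated grid of $N+1$ points also yields one exact sample, by the random-offset device used in quantum phase estimation [3]. All earlier methods known to us need order $N$ evaluations in the worst case over densities, even for one sample.

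**Query complexity of sampling.** Chewi *et al.* [4] determined the query complexity of sampling strongly log-concave densities on the line. In [5] they studied deterministic constructions of rejection envelopes for shape-constrained discrete distributions, and found the rate $\Theta(N/\log N)$ for monotone distributions on a binary tree. Achddou *et al.* [6] treated Hölder densities. These are the closest formulations to ours. Their classes permit local modifications of a density, whereas a trigonometric polynomial is determined by its values on any arc.

**Reconstruction.** Landau [7] and Avron *et al.* [8] proved lower bounds for recovering band-limited signals. Our upper bounds show that such results do not transfer to sampling.

Several of our tools are borrowed. The detection estimate is of Remez type; see [9] for the sharp Remez inequality on the circle. The polynomial $h_Y$ in Appendix B is the noise function of the MUSIC method [10], studied in [11]. We combine it with a Chebyshev window [12] and a Taylor-series net in the manner of Kolmogorov and Tikhomirov [13]. The treatment of adaptive Gaussian measurements is standard [14]. Our exact sampler uses the ideas of sampling from a residual [15] and of estimating powers of a mean from distinct observations, as in Bernoulli factories [16].

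## III. Fourier Basis Density Model

We work on $\mathbb T=\mathbb R/2\pi\mathbb Z$. Lengths are in radians, while integrals, $L^q$ norms and densities refer to the uniform probability measure. By the Fejér–Riesz theorem, the FBM is, after rescaling, the class
$$\mathcal P_N=\left\{p:\ p\text{ is a trigonometric polynomial},\ \deg p\le N,\ p\ge0,\ \textstyle\int p=1\right\}.$$
A real trigonometric polynomial $f$ of degree at most $n$ satisfies Bernstein's inequalities [17],
$$\|f'\|_\infty\le n\|f\|_\infty,\qquad \|f'\|_1\le n\|f\|_1.\tag{1}$$
If $f\ge0$, the Fejér–Riesz theorem and the Cauchy–Schwarz inequality give
$$\|f\|_\infty\le(n+1)\textstyle\int f.\tag{2}$$

Let $F$ be the Fejér kernel of degree $\lfloor N/4\rfloor$, scaled so that $F(0)=1$. Then $0\le F\le1$ and $\int F\le4/N$. For $N\ge72$ and $0<r\le1$, define
$$W_r(x)=F(x)\,\frac{T_n(1+\cos x-\cos r)^2}{T_n(2-\cos r)^2},\qquad n=\lfloor N/8\rfloor,$$
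where $T_n$ is the Chebyshev polynomial. The degree of $W_r$ is at most $N/2$. Since $2-\cos r\ge\cosh(r/2)$ and $n\ge N/9$,
$$W_r(0)=1,\qquad 0\le W_r\le F,\qquad W_r(x)\le4e^{-Nr/9}F(x)\quad(r\le|x|\le\pi).\tag{3}$$

A *sampler* knows $N$ and $S$, evaluates an unknown $p\in\mathcal P_N$ at adaptively and randomly chosen points, and returns $X_1,\dots,X_S$. Its rules are Borel maps, extended arbitrarily to answers that no density produces. Its *error* is the supremum over $p$ of the total variation distance between its output law and $p^{\otimes S}$. We study two costs:

- $K(N,S,\epsilon)$ is the least budget, never to be exceeded, that permits error at most $\epsilon$.
- $\bar K(N,S)$ is the infimum, over samplers with error zero, of the expected number of evaluations for the worst $p$.

Both are at most $2N+1$. Below, "large $N$" means larger than a suitable absolute constant.

## IV. Sub-Nyquist Sampling

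### A. Step 1: scanning for peaks

Divide $\mathbb T$ into $7N$ equal *tiles*, each shorter than $1/N$. Let $d_0=O(\ln N)$ be the least integer with $d_0!\ge N^2(N+1)$. To *read* a tile, evaluate $p$ at $d_0$ equally spaced points in it and form the algebraic interpolant $\tilde p$. By (1), (2) and the interpolation remainder formula,
$$|\tilde p-p|\le N^{-2}\quad\text{on the tile}.\tag{4}$$

> **Algorithm 1: Scan$(B,k)$**
> 1. Divide $\mathbb T$ into $J=\lceil3600kN/\ln B\rceil$ equal *cells*.
> 2. Evaluate $p$ at one independent uniform point in each cell.
> 3. For each such point $y$ with $p(y)>B$, read all tiles within distance $19(\ln N)/N$ of $y$.

**Proposition 1.** *Let $N$ be large, $B\le N$, and $k$ an integer with $1\le k\le(\ln B)/6$. For every $p\in\mathcal P_N$, Algorithm 1 always uses $O(kN/\ln B+N\ln^2N/B)$ evaluations. Each point $x_0$ with $p(x_0)>B^2$ lies in a read tile with probability at least $1-e^{-2k^2}$.* Appendix A gives the proof.

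### B. Step 2: sampling under an approximate envelope

Put $\psi=\tilde p+N^{-2}$ on read tiles and $\psi=B^2$ elsewhere. For each output, propose $X$ with density proportional to $\psi$ and accept it with probability $\min\{1,p(X)/\psi(X)\}$. After $\lceil4B^2\ln(2S/\epsilon)\rceil$ rejections, return an arbitrary point. One scan serves all $S$ outputs.

### C. Exact variant

Let $M=B^2$, $p_-=\min\{p,M\}$, $p_+=p-p_-$, and $a=\int p_-$. Exact samples are obtained as follows.

1. Evaluate $p$ at $n$ independent uniform points $y_i$, and set $\tilde a=\frac1n\left(\sum_ip_-(y_i)-SM\right)_+$. Draw independent uniform $U_1,\dots,U_S\in[0,1]$.
2. For each $s$ with $U_s<\tilde a$, draw $X_s$ from $p_-/a$ by rejection under the constant envelope $M$.
3. Let $\phi_0=0$. For $j=1,\dots,R=\lceil\ln N\rceil$, while some output is unassigned, run a fresh scan. Put $\phi_j=(\tilde p-N^{-2}-M)_+$ on all tiles read so far, and $\phi_j=0$ elsewhere. Draw each unassigned $X_s$ with $1-U_s<\int\phi_j$ from the density proportional to $\phi_j-\phi_{j-1}$.
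4. If an output is still unassigned, discard all outputs and determine $p$ from $2N+1$ evaluations. Compute the sub-probability density $q$ of the output on runs that finish before this step. Draw the whole vector from the density proportional to $p^{\otimes S}-q$.

Appendix E shows that $q\le p^{\otimes S}$, so the last step is well defined.

### D. Hidden peaks

For the lower bounds, we mask the tails of a peak with band-limited noise. Set $\sigma=\ln^{-2}N$ and $\zeta=\exp(-\ln^3N)$, and let
$$G(x)=\frac{\sigma}{\sqrt N}\sum_{j=1}^N(\xi_j\cos jx+\xi_j'\sin jx),$$
with independent standard normal coefficients. For a set $Y$ of at most $N$ points, define
$$\|b\|_Y=\frac{\sqrt{2N}}\sigma\min\left\{\|g\|_2:\ \deg g\le N,\ \textstyle\int g=0,\ g=b\text{ on }Y\right\}.$$
This is the length of the smallest change in the noise coefficients that imitates $b$ on $Y$.

**Proposition 2.** *There is an absolute constant $C_0$ with the following property. Let $N$ be large, $\sqrt{\ln N}\le\ell\le2\ln N$, $r=100\ell/N$, and $0<m\le e^{3\ell}/N$. Let $Q$ be an integer with $1\le Q\le N/20000$. There is a random pair $(\theta,b)$, with $\theta\in\mathbb T$ and $b/m\in\mathcal P_N$, such that:*

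1. *The mass of $b$ outside its **window** $[\theta-r,\theta+r]$ is at most $32e^{-10\ell}m$.*
2. *For every $Y$ with $|Y|\le Q$ and every set $A\subset\mathbb T$ of uniform probability at most $1/100$,*
$$\Pr\left(\theta\notin A,\ \|b\|_Y\le\sigma/2\right)\ge0.98\exp\left(-C_0(Q\ell/N)^2\right).$$

*Moreover, $\|1\|_Y\le\sqrt{2N}/\sigma$ for every such $Y$.* Appendix B gives the proof.

The points of $Y$ need not be separated. The proposition therefore also covers samplers that cluster their evaluations and extrapolate.

**Proposition 3.** *For large $N$, $\Pr(\|G\|_\infty>1/2)\le\zeta$. Further, let a randomized adaptive procedure evaluate its input on a set $Y$ of exactly $Q\le N$ distinct points. Fix continuous functions $\mu,b$. If $E$ is an event, determined by the random seed and the answers, on which $\|b\|_Y\le\sigma$, then*
$$\Pr\nolimits_{\text{input }\mu+b+G}(E)\ge0.9\left(\Pr\nolimits_{\text{input }\mu+G}(E)-\zeta\right).$$
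Appendix C gives the proof.

### E. Bounds for the number of evaluations

**Theorem 1.** *For $N\ge2$, $S\ge1$ and $N^{-S}\le\epsilon\le1/4$,*
$$K(N,S,\epsilon)=\Theta\left(N\min\left\{1,\frac{\sqrt{\ln(S/\epsilon)}}{\ln(e+N/S)}\right\}\right),$$
*with absolute implied constants. The upper bound holds for all $0<\epsilon\le1/4$.*

**Theorem 2.** *Let $N\ge2$ and $S\ge1$.*

1. *If $S\le N^{1/2-\delta}$ with $0<\delta<1/2$, then $\bar K(N,S)=\Theta\big(N\sqrt{\ln(2S)}/\ln N\big)$, with constants depending only on $\delta$.*
2. *If $S\ge\sqrt N\ln^8N$, then $\bar K(N,S)=\Theta(N)$, with absolute constants.*

The proofs are in Appendices D and E. Appendix F shows that the lower bounds persist when each evaluation also returns $p'$, so they cover the Langevin refinements of [1]. It also shows that deterministic evaluation points require a budget of order $N$, even for one sample with error $1/4$.

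## V. Comparison of regimes

### A. Varying $S$

For fixed $\epsilon\le1/4$, a budget $o(N)$ suffices exactly when $\ln(N/S)/\sqrt{\ln N}\to\infty$. Exact sampling reaches expected cost $\Theta(N)$ much earlier, near $S=\sqrt N$. Table I lists representative cases.

| Samples | Error | Cost measure | Optimal order |
|---|---|---|---|
| $1$ | $1/4$ | fixed budget | $N/\ln N$ |
| $1$ | $1/N$ | fixed budget | $N/\sqrt{\ln N}$ |
| $N^\alpha$, $0<\alpha<1$ | $1/4$ | fixed budget | $N/\sqrt{\ln N}$ |
| $1$ | $0$ | expected | $N/\ln N$ |
| $N^\alpha$, $0<\alpha<1/2$ | $0$ | expected | $N/\sqrt{\ln N}$ |
| $N^\alpha$, $\alpha>1/2$ | $0$ | expected | $N$ |

*Table I. Number of evaluations as $N\to\infty$, with $\alpha$ fixed.*

### B. Varying $\epsilon$

If $S\ge\ln N$, the budget already has order $N$ at $\epsilon=N^{-S}$. By monotonicity, the formula of Theorem 1 then holds for all $0<\epsilon\le1/4$. Only the case $S<\ln N$, $\epsilon<N^{-S}$ is not determined here. There our bounds differ by a factor $O(\sqrt{\ln N})$.

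## VI. Conclusion

Sampling from a band-limited density can take asymptotically fewer evaluations than reconstructing it. For error at most $1/4$, the largest possible saving over the Nyquist count is a factor of order $\ln N$, and Theorems 1 and 2 describe how it shrinks with more samples or higher accuracy. Our constants are large, so the algorithms establish rates and are not offered as practical replacements for DAAS.

## Appendix A. Proof of Proposition 1

**Cost.** On each cell $I$ we have $\max_Ip\le J\int_Ip+2\pi\int_I|p'|$. By (1), these maxima sum to at most $J+2\pi N=O(N)$. Hence $O(N/B)$ probes exceed $B$. Each triggers the reading of $O(\ln N)$ tiles, at $O(\ln N)$ evaluations per tile.

**Detection.** Let $r=18(\ln N)/N$ and $f(x)=p(x)W_r(x-x_0)$. Then $0\le f\le p$, $\deg f\le2N$ and $f(x_0)>B^2$. By (2) and (3), $f<1$ at distance at least $r$ from $x_0$. So $f$ attains its maximum at some $x_1$ within distance $r$ of $x_0$.

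Put $\Delta=2\pi/J$ and take $4k$ consecutive cells whose union contains $x_1$. Their total length is at most $(\ln N)/N$. A probe exceeding $B$ in any of them therefore causes the tile of $x_0$ to be read.

Call one of these cells *low* if $\{f\le B\}$ occupies at least a fraction $e^{-k}$ of it. We claim that fewer than $2k$ are low. Since $\{p\le B\}\subset\{f\le B\}$ and the probes are independent, the claim bounds the failure probability by $(e^{-k})^{2k}$.

Suppose that at least $2k$ cells are low, and select $k$ of them with no two adjacent. Set
$$n=\left\lfloor\frac{\ln B}{6k}\right\rfloor\ge\frac{\ln B}{12k},\qquad d=kn.$$
Then $e^{6d}\le B$ and $Jn\ge300N$. In each selected cell, choose greedily from left to right $n$ nodes with $f\le B$ and spacing at least $e^{-k}\Delta/n$. If this stopped early, fewer than $n$ intervals of that length would cover the cell's part of $\{f\le B\}$, which is impossible in a low cell.

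Nodes in the $u$-th and $v$-th selected cells are at least $|u-v|\Delta$ apart. For $1\le i\le s$ we have
$$(i-1)!\,(s-i)!\ge\frac{(s-1)!}{2^{s-1}}\ge\left(\frac s{2e}\right)^{s-1}.$$
Applying this with $s=k$ and $s=n$, the product of the distances from any node to all other nodes is at least
$$\left(\frac{k\Delta}{2e}\right)^{(k-1)n}\left(\frac{e^{-k}\Delta}{2e}\right)^{n-1}.$$
Every node is within $4k\Delta$ of $x_1$. Each algebraic Lagrange basis polynomial thus has absolute value at most
$$(8e)^{d-1}(ke^k)^{n-1}\le(8e)^{d-1}e^{2d}$$
at $x_1$. The sum of these $d$ values is at most $e^{6d}/2$. By (1), the interpolation remainder at $x_1$ is at most
$$\|f\|_\infty\frac{(8Nk\Delta)^d}{d!}\le\|f\|_\infty\left(\frac{16\pi eN}{Jn}\right)^d\le\tfrac12\|f\|_\infty.$$
Therefore $\|f\|_\infty=f(x_1)\le\frac12e^{6d}B+\frac12\|f\|_\infty$. This gives $\|f\|_\infty\le B^2$, a contradiction. ∎

## Appendix B. Proof of Proposition 2

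Set
$$D=10^4Q,\qquad j=\left\lfloor\frac N{2D}\right\rfloor\ge\frac N{4D},\qquad t=Dr=10^6\,Q\ell/N.$$

**A polynomial vanishing on $Y$.** Let $v(x)=(D+1)^{-1/2}(e^{\mathrm isx})_{s=0}^D$, and let $\Pi$ be the orthogonal projection onto the span of $\{v(y):y\in Y\}$. The function
$$h_Y(x)=1-\|\Pi v(x)\|^2$$
has degree at most $D$, takes values in $[0,1]$, and vanishes on $Y$. Also $\int(1-h_Y)=\operatorname{tr}\Pi/(D+1)\le10^{-4}$. By Markov's inequality, for uniform $\theta$,
$$\Pr(h_Y(\theta)\ge0.99)\ge0.99.\tag{5}$$
The function $1-h_Y/\int h_Y$ has mean zero, equals $1$ on $Y$, and has absolute value at most $1$. This proves $\|1\|_Y\le\sqrt{2N}/\sigma$.

**Guessing this polynomial locally.** Let $\mathcal H$ consist of the trigonometric polynomials $h$ with $\deg h\le D$, $0\le h\le1$ and $h(0)\ge0.99$. We construct $\mathcal N\subset\mathcal H$ with $|\mathcal N|\le e^{Ct^2}$, for an absolute $C$, such that:

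- every $h\in\mathcal H$ is within $e^{-t}$ of some $\rho\in\mathcal N$, uniformly on $[-r,r]$;
- every $\rho\in\mathcal N$ satisfies $\rho(0)^j\ge e^{-Nr/99}$.

If $t\le1/2$, take $\mathcal N=\{1\}$. By (1), $|1-h|\le0.01+t\le e^{-t}$ on $[-r,r]$.

If $t>1/2$, expand $h(ry)=\sum_i\alpha_iy^i$. By (1), $|\alpha_i|\le t^i/i!\le e^t$. With $d=\lceil8t\rceil$,
$$\sum_{i\ge d}|\alpha_i|\le e^{-d}\sum_i\frac{(et)^i}{i!}\le\frac{e^{-t}}4.$$
Partition $[-e^t,e^t]^d$ into $\lceil4de^{2t}\rceil^d=e^{O(t^2)}$ cubes of side at most $e^{-t}/(2d)$. For each cube containing the vector $(\alpha_0,\dots,\alpha_{d-1})$ of some member of $\mathcal H$, put one such member in $\mathcal N$. This gives the first property. The second follows from $j\le Nr/(2t)\le Nr$ and $0.99\ge e^{-1/99}$.

**The peak.** Choose $\theta\in\mathbb T$ and $\rho\in\mathcal N$ independently and uniformly. Define
$$b(\theta+x)=c_\rho W_r(x)\rho(x)^j,$$
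with $c_\rho$ chosen so that $\int b=m$. This law does not depend on $Y$, and $\deg b\le N/2+jD\le N$. By (2), $c_\rho\le2Nm\,e^{Nr/99}$. Since $1/9-1/99>1/10$ and $Nr=100\ell$, (3) gives
$$c_\rho W_r(x)\le8Nm\,e^{-10\ell}F(x)\qquad(r\le|x|\le\pi).\tag{6}$$
Integration proves part 1.

**Its small imitation.** By (5), with probability at least $0.98/|\mathcal N|$ we have $\theta\notin A$, the polynomial $h=h_Y(\theta+\cdot)$ belongs to $\mathcal H$, and $|\rho-h|\le e^{-t}$ on $[-r,r]$. On this event, put
$$g(\theta+x)=c_\rho W_r(x)\big(\rho(x)-h(x)\big)^j.$$
Then $\deg g\le N$, and $g=b$ on $Y$. For $|x|\le r$ we have $|\rho-h|^j\le e^{-tj}\le e^{-Nr/4}$. Elsewhere $|\rho-h|\le1$ and (6) applies. Thus, for all $x$,
$$|g(\theta+x)|\le8Nm\,e^{-10\ell}F(x)\le8e^{-7\ell}F(x),$$
and so $\|g\|_2\le16e^{-7\ell}/\sqrt N$.

Finally, $g_0=g-(\int g/\int h_Y)h_Y$ has mean zero, agrees with $b$ on $Y$, and satisfies $\|g_0\|_2\le3\|g\|_2$. Hence $\|b\|_Y\le68e^{-7\ell}/\sigma$. This is at most $\sigma/2$ for large $N$, because $\ell\ge\sqrt{\ln N}$. Part 2 follows with $C_0=10^{12}C$. ∎

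## Appendix C. Proof of Proposition 3

Each $G(x)$ is normal with variance $\sigma^2$. By (1), the maximum of $|G|$ on a regular grid of $7N$ points is at least $\|G\|_\infty/2$. Therefore
$$\Pr(\|G\|_\infty>1/2)\le14Ne^{-1/(32\sigma^2)}\le\zeta.$$

For the second assertion, fix the seed. The answer vector $v\in\mathbb R^Q$ then determines $Y=Y(v)$. The covariance matrix $\Sigma_Y$ of $G$ on a fixed set $Y$ is invertible, since $(e^{\mathrm ijy})_{1\le j\le N,\,y\in Y}$ has full column rank.

Each evaluation point is a function of the earlier answers. Given those answers, the next one has the same conditional Gaussian law as if the points had been fixed in advance. Multiplying the conditional densities, we find that on input $\mu+sb+G$ the density of $v$ is the Gaussian density with mean $(\mu+sb)|_Y$ and covariance $\Sigma_Y$, evaluated at $v$ with $Y=Y(v)$.

The least-norm formula gives $\|b\|_Y^2=b|_Y^\top\Sigma_Y^{-1}b|_Y$. The likelihood ratio relative to $s=0$ is therefore
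$$\exp\left(sZ-\tfrac12s^2\|b\|_Y^2\right),\qquad Z=b|_Y^\top\Sigma_Y^{-1}(v-\mu|_Y).$$
For each real $s$, this ratio has mean one on input $\mu+G$. Taking $s=-1/(10\sigma^2)$, Markov's inequality yields
$$\Pr\nolimits_{\mu+G}\left(Z\le-\tfrac1{10},\ \|b\|_Y\le\sigma\right)\le e^{-1/(200\sigma^2)}\le\zeta.$$
On the rest of $E$, the ratio for $s=1$ is at least $e^{-1/10-\sigma^2/2}\ge0.9$. Averaging over the seed completes the proof. ∎

## Appendix D. Proof of Theorem 1

Write $L=\ln(e+N/S)$ and $\Lambda=\ln(S/\epsilon)>1$. The densities $1\pm\cos x$ are at total variation distance $2/\pi>1/2$, so $1\le K(N,S,\epsilon)\le2N+1$ whenever $\epsilon\le1/4$. We may therefore assume that $N$ is large.

### A. Upper bound

If $\sqrt\Lambda\ge L/100$, use $2N+1$ evaluations. Otherwise run Steps 1 and 2 with
$$B=e^{L/4},\qquad k=\lceil2\sqrt\Lambda\rceil\le L/24.$$
Here $\ln N\le L+\Lambda\le L^2$ and $S\le2Ne^{-L}$. By Proposition 1, the total cost is
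$$O\left(N\sqrt\Lambda/L+NL^4e^{-L/4}+NL^2e^{-L/2}\right)=O\left(N\sqrt\Lambda/L\right).$$

Let $\beta=\int(p-\psi)_+$. By (4), only unread points with $p>B^2$ contribute, so $\mathbb E\beta\le e^{-2k^2}\le(\epsilon/S)^8$. Given the scan, rejection sampling without a limit on trials would return independent points with density $\min\{p,\psi\}/(1-\beta)$. This density is within total variation distance $\beta$ of $p$.

Since $\int\psi\le2B^2$, each trial succeeds with probability at least $1/(4B^2)$ when $\beta\le1/2$. In that case, the probability that some output exhausts its trials is at most $\epsilon/2$. The total error is at most
$$S\,\mathbb E\beta+\Pr(\beta>1/2)+\epsilon/2\le(S+2)(\epsilon/S)^8+\epsilon/2\le\epsilon.$$

### B. Lower bound

**Reductions.** Let $S_1=\lfloor Ne^{-\sqrt{\ln N}}\rfloor$. If $S>S_1$, then $K(N,S,\epsilon)\ge K(N,S_1,1/4)$, and the claimed bound for the latter already has order $N$. So assume $S\le S_1$. Then
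$$\sqrt{\ln N}\le L\le2\ln N,\qquad Ne^{-L}\le S\le2Ne^{-L}.$$
Consider a sampler with budget $K$ and error at most $\epsilon$. We may assume $K\le N/40000$. Apply Proposition 2 with
$$\ell=L,\qquad m=e^{3L}/N,\qquad Q=2K,$$
and put $\kappa=C_0(2KL/N)^2$. It suffices to prove $\kappa\ge c\min\{\Lambda,L^2\}$ for an absolute $c>0$.

**Adding one peak.** Let $1\le n\le\sqrt S$. Draw peaks $(\theta_1,b_1),\dots,(\theta_n,b_n)$ independently of each other and of $G$, and set
$$f_i=1+G+b_1+\dots+b_i.$$
If $\|G\|_\infty\le1/2$, then $f_i/(1+im)\in\mathcal P_N$. Let $\gamma$ be the supremum, over these densities and $i\le n$, of the probability that $S$ true samples leave one of the $i$ windows empty. Each window has mass at least $m/(2+2nm)\ge\frac14\min\{m,1/n\}$. Since $Sm\ge e^{2L}$,
$$\gamma\le n\exp\left(-\tfrac14\min\{e^{2L},S/n\}\right).\tag{7}$$
Put $\epsilon'=\epsilon+\gamma+\zeta$.

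Define a procedure which, on input $f$, runs the sampler once on $f/(1+(n-1)m)$ and once on $f/(1+nm)$, and returns all $2S$ outputs. Each run is limited to $K$ evaluations, and dummy evaluations bring the total to exactly $Q$ distinct points. Let $P_i$ denote probability when the input is $f_i$. For both $i=n-1$ and $i=n$, one of the runs is correctly normalized. Hence, with $P_i$-probability at least $1-\epsilon'$, each of the first $i$ windows contains an output.

Let $E$ be the event that window $n$ is the only empty window among the $n$. Under $P_n$, the $n$ analogous events are disjoint and equally likely. Thus
$$nP_n(E)\le\epsilon'.\tag{8}$$

Under $P_{n-1}$, the last peak is independent of the run and of the other peaks. The set $A$ of points within distance $r$ of an output has uniform probability at most $2Sr/\pi=O(Le^{-L})\le1/100$. Proposition 2 gives
$$P_{n-1}\left(E,\ \|b_n\|_Y\le\sigma\right)\ge0.98(1-\epsilon')e^{-\kappa}.$$
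Apply Proposition 3 conditionally on all the peaks, average, and use (8). This gives
$$\epsilon'+n\zeta\ge0.88\,n(1-\epsilon')e^{-\kappa}.$$
Since $\epsilon\le1/4$, we obtain
$$\gamma+(n+1)\zeta\le\frac\epsilon5\quad\Longrightarrow\quad e^\kappa\ge\frac n{2\epsilon}.\tag{9}$$

**Dependence on $\epsilon$.** Take $n=1$, and use (9) with the error bound $\epsilon_1=\max\{\epsilon,e^{-L^2}\}$. Since $L\le2\ln N$, we have $2\zeta\le\epsilon_1/10$.

If $S>N^{1/4}$, then (7) gives $\gamma\le e^{-L^2}/10$. If $S\le N^{1/4}$, then $m\ge N^{5/4}$, and $f_1$ has mass at most $2$ outside its window. In that case
$$\gamma\le(2/m)^S\le N^{-S}/10\le\epsilon_1/10.$$
In both cases (9) gives $e^\kappa\ge1/(2\epsilon_1)\ge\epsilon_1^{-1/2}$, that is,
$$\kappa\ge\tfrac12\min\{\ln(1/\epsilon),L^2\}.\tag{10}$$

**Dependence on $S$.** Take $n=\lfloor\sqrt S\rfloor$ and the error bound $1/4$. By (7),
$$\gamma\le\sqrt N\exp(-e^{2L}/4)+\sqrt S\exp(-\sqrt S/4).$$
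The hypothesis of (9) therefore holds once $S$ exceeds an absolute constant $S_0$. Then $e^\kappa\ge2n\ge\sqrt S$, so $\kappa\ge\frac12\ln S$. Together with (10), this proves $\kappa\ge c\min\{\Lambda,L^2\}$. For $S\le S_0$, (10) alone suffices. ∎

## Appendix E. Proof of Theorem 2

Stop an exact sampler when its cost would exceed four times its worst-case expected cost. By Markov's inequality, this gives
$$\bar K(N,S)\ge\tfrac14K(N,S,1/4)\ge\tfrac14.$$
This settles bounded $N$, and with Theorem 1 it proves the lower bound in part 1.

### A. Upper bound in part 1

Let $N$ be large in terms of $\delta$. Run the sampler of Section IV-C with
$$B=N^{\delta/2},\qquad k=\left\lceil\sqrt{\ln(2S)}\right\rceil,\qquad n=\lceil N^{1-\delta/2}\rceil.$$

**Exactness.** Put $v_i=p_-(y_i)\in[0,M]$. For $1\le j\le S$, summing one index at a time gives
$$\sum_{i_1,\dots,i_j\text{ distinct}}v_{i_1}\cdots v_{i_j}\ge\Big(\sum_iv_i-SM\Big)_+^j=(n\tilde a)^j.$$
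The left side has mean at most $(na)^j$. Hence $\mathbb E\tilde a^j\le a^j$.

For the analysis, generate all $R$ scans in advance. By (4), $0=\phi_0\le\phi_1\le\dots\le\phi_R\le p_+$. Given the scans and $\tilde a$, steps 2 and 3 treat the coordinates independently. A coordinate is assigned in step 2 with probability at most $\tilde a$, and after scan $j$ with probability at most $\int(\phi_j-\phi_{j-1})$. Its sub-probability density is thus at most $(\tilde a/a)p_-+p_+$. It follows that
$$q(x_1,\dots,x_S)\le\mathbb E\prod_{s=1}^S\left(\frac{\tilde a}ap_-(x_s)+p_+(x_s)\right)\le\prod_{s=1}^Sp(x_s).$$
The last inequality follows by expanding the product and using $\mathbb E\tilde a^j\le a^j$. Step 4 occurs with probability $1-\int q$ and contributes exactly $p^{\otimes S}-q$. The output law is therefore $p^{\otimes S}$.

**Cost.** Step 1 costs $n$. Step 2 costs at most $S\,\mathbb E\tilde a\cdot M/a\le SM\le\sqrt N$ on average. Since $\mathbb Ev_i^2\le M$,
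$$S\,\mathbb E(a-\tilde a)_+\le S\sqrt{M/n}+S^2M/n\le2N^{-\delta/4}.$$
Proposition 1 and (4) give $\mathbb E\int(p_+-\phi_j)\le2N^{-2}+(2S)^{-2j}$.

Coordinate $s$ is unassigned after $j$ scans only if
$$\tilde a\le U_s\le a+\textstyle\int(p_+-\phi_j).$$
The probability that some coordinate is then unassigned is at most $3N^{-\delta/4}+4^{-j}$. Summing over $j<R$ shows that the expected number of scans is $O_\delta(1)$. Taking $j=R$ shows that step 4 contributes $O(N^{1-\delta/4})$ to the expected cost. Each scan costs $O_\delta(kN/\ln N)$, which proves the bound.

### B. Lower bound in part 2

By discarding outputs, assume $S=\lceil\sqrt N\ln^8N\rceil$. Put $Q=\lfloor N/20000\rfloor$, and suppose that an exact sampler has expected cost at most $Q/4$ for every $p$. Apply Proposition 2 with $\ell=\ln N$ and $m=N^{-1/2}\ln^{-5}N$. Define
$$f_0=1+G,\qquad f_1=1+G+b-m.$$
Both belong to $\mathcal P_N$ when $\|G\|_\infty\le1/2$.

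Stop the sampler if it requests more than $Q$ evaluations, and pad its evaluation set to $Q$ distinct points. Let $E$ be the event that it finishes within the limit and puts no output in the window of $b$.

On input $f_0$, the sampler finishes with probability at least $\frac34(1-\zeta)$, and its run is independent of $(\theta,b)$. The points within distance $r$ of an output have uniform probability at most $Sr/\pi\le1/100$. Moreover, $\|b\|_Y\le\sigma/2$ implies
$$\|b-m\|_Y\le\sigma/2+m\sqrt{2N}/\sigma\le\sigma.$$
Propositions 2 and 3 therefore give
$$\Pr\nolimits_{f_1}(E)\ge0.6\,e^{-C_0\ln^2N}-\zeta.$$

When $\|G\|_\infty\le1/2$, the window has mass at least $m/2$ under $f_1$. Exactness and $Sm\ge\ln^3N$ then imply
$$\Pr\nolimits_{f_1}(E)\le\zeta+e^{-Sm/2}\le2e^{-(\ln^3N)/2}.$$
The two bounds contradict each other for large $N$. Hence $\bar K(N,S)\ge Q/4$. ∎

## Appendix F. Variants of the model

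### A. Evaluations with derivatives

Suppose that each evaluation also returns $p'$. In the definition of $\|b\|_Y$, require agreement of both values and derivatives on $Y$.

In Appendix B, each function differs from its imitation by a multiple of $h_Y$. Since $h_Y\ge0$, it vanishes to second order on $Y$, so Proposition 2 is unchanged. In Appendix C, the covariance of the $2Q$ answers is invertible for $2Q\le N$, by the confluent Vandermonde determinant. This condition holds in all our applications, and the rest of that proof is unchanged. The lower bounds of Theorems 1 and 2 follow as before.

### B. Deterministic evaluation points

Suppose that the budget is $Q=\lfloor N/20000\rfloor$ and that each evaluation point is a deterministic function of the earlier answers. Let $Y$ be the set evaluated when all answers are zero. By (5), there are two antipodal points $\theta$ with $h_Y(\theta)\ge0.99$.

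For each of them, normalize $h_Y(x)W_r(x-\theta)$, with $r=18(\ln N)/N$, to obtain a density in $\mathcal P_N$. By (2) and (3), it has mass $1-O(N^{-2})$ within distance $r$ of $\theta$. The two densities are thus at total variation distance $1-o(1)$. Both vanish on $Y$, so the sampler has the same output law on both. Its error is at least $1/2-o(1)$.
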